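# On Yaglom's representation of isotropic covariograms in bounded regions

Claude

*Autonomous unpublished manuscript*

Nonparametric estimators of an isotropic covariogram are commonly nonnegative sums of Bessel functions, obtained by discretizing Yaglom's formula. This formula describes the covariograms that are valid in all of $\mathbb{R}^d$ and, by a theorem of Rudin, those that are valid in a ball. In this article, we study continuous covariograms that are only assumed to be valid in a bounded open convex region of $\mathbb{R}^d$, $d\ge2$. We prove that the formula holds for all of them up to twice the inradius of the region, and no further. Nevertheless, it holds up to any lag smaller than the diameter once a multiple of one fixed covariogram is added. Any covariogram whose spectral density has a finite logarithmic integral will serve. Thus every valid covariogram is of Yaglom's form up to an infinitely differentiable term. For lags between the minimal width and the diameter, the logarithmic integral also gives the exact limit on how fast the negative spectral mass can be made to decay. Consequences for estimation and kriging are discussed.

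Keywords: Bochner's theorem, Fourier-Bessel series, logarithmic integral, positive definiteness, Rudin's extension theorem, spatial prediction.

## 1. Introduction

Kriging requires a covariogram that is valid, or positive definite, in the region where predictions are made. To avoid choosing a parametric model, Shapiro and Botha (1991) proposed fitting nonnegative sums of Bessel functions. Gorsich and Genton (2004) placed the nodes of these sums at Bessel zeros, and asked when the coefficients come out positive. The appeal of the approach is that it seems to exclude nothing: by Yaglom's (1957) form of Bochner's theorem, such sums approximate every continuous isotropic covariogram that is valid in $\mathbb{R}^d$.

However, the process is given on a bounded region $D$, typically a rectangle or a box, and stationarity and isotropy are assumptions about $D$. Yaglom's formula requires in addition that the covariogram remain valid outside $D$. It is therefore natural to ask which functions are valid in $D$ itself, and what is lost by fitting only those of Yaglom's form.

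The answer is known for intervals and balls. Krein (1940) proved that a continuous positive definite function on an interval extends to the line. Rudin (1963) showed that this fails for cubes in higher dimensions when isotropy is not assumed. Rudin (1970) then proved that an isotropic covariogram valid in a ball always extends. Gneiting and Sasvári (1999) carried this result over to measurable covariograms, and Porcu, Feng, Emery and Peron (2022) considered balls cross time. For a region of another shape, Rudin's theorem gives information only up to the diameter of the largest inscribed ball. We know of no earlier representation beyond that lag.

In this article, we obtain a representation up to any lag below the diameter of an arbitrary bounded convex region. It differs from Yaglom's formula by a single term, which can be chosen infinitely differentiable and which depends on the covariogram only through its variance. We determine exactly when this term can be dropped. For lags beyond the minimal width of the region, we also determine how fast its spectrum can decay.

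Section 2 fixes the notation and recalls Rudin's theorem. The representation is given in Section 3, and Section 4 shows in what sense it is best possible. Section 5 contains explicit examples and an application to kriging. All proofs are collected in the appendix.

## 2. Isotropic covariograms in a region

Throughout, $d\ge2$, and a *region* is a nonempty bounded connected open set $D\subset\mathbb{R}^d$. Four lengths are attached to it:

- the inradius $\rho$;
- the minimal width $W$, that is, the least thickness of a slab containing $D$;
- the supremum $\ell$ of the lengths of the segments contained in $D$;
- the diameter $L$.

We always have $2\rho\le W\le L$. If $D$ is convex then $\ell=L$, and if it is also centrally symmetric then $2\rho=W$.

The distances between points of $D$ fill $[0,L)$. A continuous real function $c$ on $[0,L)$ is *valid in $D$* if the matrix $(c(\|x_i-x_j\|))$ is nonnegative definite for all $x_1,\ldots,x_n\in D$. Then $|c(h)|\le c(0)$, and

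$$Q_c(\mu)=\iint c(\|x-y\|)\,\mu(dx)\,\overline{\mu}(dy)\ge0$$

for every finite complex measure $\mu$ with compact support in $D$. We identify functions with measures through their densities. Conversely, $c$ is valid in $D$ if $Q_c(g)\ge0$ for all $g\in C_c^\infty(D)$.

Let $\sigma$ be the uniform probability measure on the unit sphere, and put

$$\Omega_d(z)=\int e^{iz\theta_1}\sigma(d\theta)=\Gamma(d/2)(2/z)^{(d-2)/2}J_{(d-2)/2}(z).$$

For a finite signed measure $F$ on $[0,\infty)$, with negative part $F_-$, define

$$c_F(h)=\int_0^\infty\Omega_d(th)\,F(dt).\tag{1}$$

If $F$ has density $q$, we write $c_q$. The functions $c_F$ with $F\ge0$ form *Yaglom's class* $\Phi_d$. They are exactly the continuous isotropic covariograms valid in $\mathbb{R}^d$ (Schoenberg 1938, Yaglom 1957). With $\hat\mu(\xi)=\int e^{-i\xi\cdot x}\mu(dx)$, we have

$$Q_{c_F}(\mu)=\int_0^\infty S_\mu(t)\,F(dt),\qquad S_\mu(t)=\int|\hat\mu(t\theta)|^2\sigma(d\theta).\tag{2}$$

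We use Rudin's (1970) theorem in the following form, see also Gneiting and Sasvári (1999): *a covariogram that is valid in an open ball of diameter $r$ coincides on $[0,r)$ with a member of $\Phi_d$.*

## 3. The representation up to the diameter

We say that a nonnegative function $q$ on $(0,\infty)$, bounded or integrable, has a *finite logarithmic integral* if

$$\int_0^\infty\frac{\log q(t)}{1+t^2}\,dt>-\infty.\tag{3}$$

This holds for the densities in (1) of the exponential and Matérn covariograms. It also holds for $q(t)=e^{-\sqrt t}$, in which case $c_q(\|x\|)$ is infinitely differentiable on $\mathbb{R}^d$. Our main result replaces the ball in Rudin's theorem by an arbitrarily thin neighborhood of one of its diameters.

**Theorem 1.** *Let $D$ be a region, let $0<r<\ell$, and let $q\ge0$ be integrable and satisfy* (3). *There is a constant $K$, depending only on $D$, $r$ and $q$, with the following property. For every covariogram $c$ valid in $D$, there is a finite measure $F\ge0$ such that*

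$$c(h)=\int_0^\infty\Omega_d(th)\,F(dt)-K\,c(0)\,c_q(h),\qquad 0\le h\le r.\tag{4}$$

*If $D$ is convex, this applies to every $r$ smaller than the diameter.*

The idea of the proof is as follows. By (2), an isotropic covariogram sees a weight function $g$ only through $S_g$, so spectral mass can be moved freely between directions. We replace a function $g$ on a ball of diameter $r$ by a random family of narrow beams, all directed along one segment of $D$, which have on average exactly the same $S_g$. A beam of high frequency lies in $D$ up to an exponentially small error. The last term of (4) accounts for what falls outside $D$.

The zeros of $J_{(d-2)/2}$, which are the nodes of Gorsich and Genton (2004), provide the mixing distribution that makes the average exact. Restricting a Fourier transform to lines and extending it again radially is a known device, see Bianchi and Kelly (2015). Gaussian beams (Deschamps 1971, Ralston 1982) and the testing of positivity on wave packets (Córdoba and Fefferman 1978) are also classical.

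The representations (4) for different $r$ can be combined into one statement.

**Corollary 1.** *If $c$ is valid in a region $D$, then $c=c_F+s$ on $[0,\ell)$, where $c_F\in\Phi_d$ and $x\mapsto s(\|x\|)$ is infinitely differentiable for $\|x\|<\ell$.*

Thus, at lags below its diameter, a convex region permits exactly the same singularities as the whole space. For instance, members of $\Phi_d$ are $\lfloor(d-1)/2\rfloor$ times differentiable at positive lags (Schoenberg 1938), and the same is now true on $(0,\ell)$ for every covariogram valid in $D$.

Discretizing $F$ in (4) shows that every valid $c$ is a uniform limit on $[0,r]$ of functions

$$\sum_{j=1}^np_j\Omega_d(t_jh)-p_0\,c_q(h),\qquad p_0,p_1,\ldots,p_n\ge0.\tag{5}$$

One extra basis function therefore suffices to reach all valid covariograms. Not every function (5) is valid in $D$, so the validity of a fit with $p_0>0$ must be checked separately.

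## 4. When negative coefficients are needed

We first ask when the last term of (4) can be omitted. The next theorem is a converse of Rudin's.

**Theorem 2.** *Let $D$ be a region.*

(a) *Suppose that $D$ is convex and $0<r<L$. Every covariogram valid in $D$ coincides on $[0,r]$ with a member of $\Phi_d$ if and only if $r\le2\rho$.*

(b) *Whether or not $D$ is convex, every covariogram valid in $D$ coincides on $[0,L)$ with a member of $\Phi_d$ if and only if the closure of $D$ is a ball.*

*When the condition in* (a) *or* (b) *fails, some infinitely differentiable covariogram valid in $D$ lies at a positive $L^1$ distance from $\Phi_d$ on the interval concerned.*

Consequently, unless the closure of $D$ is a ball, no estimator with values in $\Phi_d$ is consistent on $[0,L)$ for all covariograms valid in $D$. This is so whatever the nodes, and even with independent replicates of the process.

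One might hope that negative coefficients are needed only at low frequencies, or that a Gaussian covariogram could serve as $c_q$. Beyond the minimal width, neither is true.

**Theorem 3.** *Let $D$ be a region and let $W<r<L$. There are equally spaced nodes $t_j$, rapidly decreasing coefficients $p_j\ge0$, and $\varepsilon>0$ such that*

$$c(h)=\sum_{j=1}^\infty p_j\Omega_d(t_jh)+\varepsilon h^2\tag{6}$$

*is valid in $D$ and has the following property. Whenever $c=c_F$ on $[0,r]$ for a finite signed measure $F$, the function $t\mapsto F_-([t,\infty))$ has a finite logarithmic integral.*

Together, Theorems 1 and 3 give an exact criterion.

**Corollary 2.** *Let $D$ be a region, let $W<r<\ell$, and let $T$ be a positive nonincreasing function on $[0,\infty)$. The following statements are equivalent:*

(i) *every covariogram valid in $D$ equals $c_F$ on $[0,r]$ for some finite signed measure $F$ with $F_-([t,\infty))=O(T(t))$;*

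(ii) *$T$ has a finite logarithmic integral.*

For example, the decay $\exp(-t/\log^2t)$ can always be achieved in this range of $r$, whereas $\exp(-t/\log t)$ cannot. For a rectangle, a box, or any other centrally symmetric convex region, Theorem 2 and Corollary 2 cover every $r<L$.

## 5. Examples and an application to kriging

Covariograms outside Yaglom's class can be built from familiar models. Let $b$ be a ball of diameter $\eta$ and volume $v$, centered at the origin, and let $c_0(\|x\|)=v^{-1}(1_b*1_b)(x)$. This is the circular model with range $\eta$ for $d=2$, and the spherical model for $d=3$. For a real measure $\mu$ on $D$, the Cauchy-Schwarz inequality gives

$$Q_{c_0}(\mu)=v^{-1}\|1_b*\mu\|_2^2\ge\frac{v}{|D+b|}\,\mu(D)^2,$$

where $|\cdot|$ denotes volume. Hence $c_0-\beta$ is valid in $D$ for every constant $\beta\le v/|D+b|$. If $B$ is a ball of diameter $L$, then $Q_{c_0}(1_B)<v|B|$. Hence $c_0-\beta$ is not valid in $B$ for $\beta\ge v/|B|$. Table 1 lists three cases in which both conditions hold.

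**Table 1.** *Covariograms $c_0-\beta$ that are valid in $D$ but do not coincide on $[0,L)$ with a member of $\Phi_d$*

| Region $D$ | Model $c_0$ | Range | $v/\lvert B\rvert$ | $v/\lvert D+b\rvert$ | $\beta$ |
|---|---|---|---|---|---|
| Unit square | circular | 1/4 | 0.03125 | 0.03169 | 1/32 |
| Equilateral triangle, side 1 | circular | 1/5 | 0.04000 | 0.04110 | 1/25 |
| Unit cube | spherical | 1/3 | 0.00713 | 0.00850 | 1/125 |

Although Yaglom's class misses such covariograms, Theorem 1 shows that it is rich enough for prediction under a nondegeneracy condition.

**Corollary 3.** *Let $c$ be valid in a convex region $D$, and let $D_0\subset D$ be compact. Suppose that $c$ minus some positive multiple of a Matérn covariogram is still valid in $D$. Then there is a $c_F\in\Phi_d$ such that the zero-mean Gaussian processes on $D_0$ with covariograms $c$ and $c_F$ have equivalent laws.*

Let distinct sites $x_1,x_2,\ldots$ in $D_0$ accumulate at a further point $x_0$. By Stein (1988), equivalence implies that kriging at $x_0$ from the first $n$ sites with $c_F$ in place of $c$ is asymptotically efficient: the ratio of its mean squared error to the optimal one tends to 1. Corollary 3 asserts that such a $c_F$ exists, and does not address its estimation.

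## 6. Conclusions

In a bounded convex region, Yaglom's formula describes all continuous isotropic covariograms exactly up to twice the inradius. Up to any lag below the diameter, it describes them after one smooth correction. Between the minimal width and the diameter, the possible decay of the negative spectral mass is decided by the logarithmic integral. Nonnegativity of the coefficients is therefore a true restriction in every convex region other than a ball, but it restricts only the smooth part of the covariogram.

Three ranges of lags are not settled here. We do not know whether (3) remains necessary for $2\rho<r\le W$, a range that is empty for centrally symmetric convex regions. We make no claim that (4) holds at $r=L$. For nonconvex regions, we give no representation at lags between $\ell$ and $L$.

## Appendix

The letter $C$ denotes constants that may change from line to line. For $\zeta=x+iy\in\mathbb{C}^d$, put $\zeta\cdot\zeta=\sum_k\zeta_k^2$, and let $z$ be either square root of $\zeta\cdot\zeta$. Then $|z|\le\|\zeta\|$ and

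$$2(\operatorname{Im}z)^2=\left\{(\|x\|^2-\|y\|^2)^2+4(x\cdot y)^2\right\}^{1/2}-\|x\|^2+\|y\|^2\le2\|y\|^2,\tag{7}$$

with equality only if $x$ and $y$ are linearly dependent. If $A$ is an even entire function, then $A(\sqrt{\zeta\cdot\zeta})$ is entire on $\mathbb{C}^d$. For $\tau>0$, define

$$\chi_\tau(\xi)=\exp\left(\xi_1/2-\tau\|\xi\|^2/2\right),\qquad\xi\in\mathbb{R}^d.$$

The proof of Theorem 1 uses three lemmas.

**Lemma 1.** *Let $z_1<z_2<\cdots$ be the positive zeros of $J_{(d-2)/2}$, let $X_1,X_2,\ldots$ be independent standard exponential variables, and put $\tau=\sum_jX_j/z_j^2$. Then*

$$\mathrm{E}\int\chi_\tau(t\theta)^2\,\sigma(d\theta)=1\quad\text{for all }t\ge0,\tag{8}$$

*and $\mathrm{E}\,e^{\kappa/\tau}<\infty$ for every $\kappa<1/4$.*

*Proof:* The product formula $\Omega_d(z)=\prod_j(1-z^2/z_j^2)$ (Watson 1958) gives $\mathrm{E}\,e^{-\tau t^2}=1/\Omega_d(it)$. Since $\Omega_d(it)=\int e^{t\theta_1}\sigma(d\theta)$, this is (8).

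For $0<\beta<1$ we have $\Omega_d(it)\ge\sigma(\theta_1\ge\beta)\,e^{\beta t}$. Markov's inequality with $t=\beta/(2s)$ yields

$$\mathrm{P}(\tau\le s)\le e^{st^2}\,\mathrm{E}\,e^{-\tau t^2}\le Ce^{-\beta^2/(4s)}.$$

Taking $\beta^2>4\kappa$ proves the second claim. □

The variable $2\tau$ is distributed as the exit time of Brownian motion from the unit ball (Ciesielski and Taylor 1962). The next estimate is of a kind familiar in weighted approximation, see Koosis (1988, Chapter VI). We include its proof.

**Lemma 2.** *Let $q\ge0$ be integrable and satisfy* (3), *and let $a,\varepsilon>0$. There is a constant $C$ such that the Fourier transform $G$ of any integrable function supported in $[-a,a]$ satisfies*

$$|G(z)|\le C\,N\,e^{a|\operatorname{Im}z|+\varepsilon|z|},\quad z\in\mathbb{C},\qquad\text{where }N^2=\int_{-\infty}^\infty|G(t)|^2q(|t|)\,dt.$$

*Proof:* Since $q>0$ almost everywhere, we may assume $N=1$. On the real line, $\log|G|\le\lambda_1+\lambda_2$, where

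$$\lambda_1(t)=|G(t)|^2q(|t|),\qquad\lambda_2(t)=\log^+\{1/q(|t|)\}.$$

Here $\int\lambda_1=1$, and $\int\lambda_2(t)(1+t^2)^{-1}dt<\infty$ by (3). The functions $G(z)e^{\pm iaz}$ are bounded in the upper and lower half-planes, respectively. Hence, for nonreal $w$,

$$\log|G(w)|\le a|\operatorname{Im}w|+\int\frac{|\operatorname{Im}w|}{\pi|w-t|^2}\{\lambda_1(t)+\lambda_2(t)\}\,dt.$$

Fix $\alpha\in(0,1]$ with $a\alpha\le\varepsilon/2$. Put $s=1+|z|$, and average this inequality over the disc $|w-z|\le\alpha s$. For $|t|\le4s$, the kernel is at most $1/(\pi|w-t|)$, whose average is at most $2/(\pi\alpha s)$. For $|t|>4s$, the kernel is at most $8s/(\pi t^2)$. In both cases its average is at most $Cs/(s^2+t^2)$. Since $\log|G|$ is subharmonic,

$$\log|G(z)|\le a|\operatorname{Im}z|+\frac{\varepsilon s}{2}+C+Cs\int\frac{\lambda_2(t)}{s^2+t^2}\,dt.$$

The last integral does not depend on $G$, and it decreases to 0 as $s\to\infty$. The last term is therefore at most $\varepsilon s/2+C$. □

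**Lemma 3.** *Let $a,\eta>0$, write $x=(x_1,x')$, and let*

$$V=\{x\in\mathbb{R}^d:\|x\|<a+\eta,\ \|x'\|<\eta\}.$$

*There are $\varepsilon>0$, $\kappa<1/4$ and $C$ with the following property. Let $A$ be an even entire function with $|A(z)|\le Me^{a|\operatorname{Im}z|+\varepsilon|z|}$, let $P(\xi)$ be one of $1,\xi_1,\ldots,\xi_d$, and let $\tau>0$. Then the function $u$ with $\hat u(\xi)=P(\xi)A(\|\xi\|)\chi_\tau(\xi)$ satisfies*

$$\|u\|_2\,\|u1_{V^c}\|_2\le CM^2e^{\kappa/\tau}.$$

*Proof:* Take $M=1$ and $0<\varepsilon\le\eta/4$. Constants may depend on $\varepsilon$, but not on $A$ or $\tau$. By (7),

$$\left|P(\zeta)A(\sqrt{\zeta\cdot\zeta})\right|\le Ce^{a\|\operatorname{Im}\zeta\|+2\varepsilon\|\zeta\|}.\tag{9}$$

We repeatedly use $\beta t-\tau t^2/2\le\beta^2/(2\tau)$. With $\beta=1/2+3\varepsilon$, it gives

$$e^{2\varepsilon\|\xi\|}\chi_\tau(\xi)\le e^{-\varepsilon\|\xi\|}\exp\frac{(1+6\varepsilon)^2}{8\tau}.\tag{10}$$

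Hence

$$\|u\|_2\le C\exp\frac{(1+6\varepsilon)^2}{8\tau}.\tag{11}$$

This settles the case $\tau\ge1$. Now let $\tau<1$. We cover $V^c$ by two sets.

First, suppose $\|x\|\ge a+\eta$. In the inversion integral for $u(x)$, shift $\xi$ to $\xi+iyx/\|x\|$, where $y=(\|x\|-a-2\varepsilon)/\tau$. The shift is justified by (9) and the Gaussian factor. It multiplies $|e^{ix\cdot\xi}|$ by $e^{-y\|x\|}$ and $|\chi_\tau|$ by $e^{\tau y^2/2}$. By (9) and (10),

$$|u(x)|\le C\exp\left\{\frac{(1+6\varepsilon)^2}{8\tau}-\frac{(\|x\|-a-2\varepsilon)^2}{2\tau}\right\}.$$

Moreover, $(\|x\|-a-2\varepsilon)^2\ge\eta^2/4+(\|x\|-a-\eta)^2$. Since $\tau<1$, the $L^2$ norm of $u$ on this set is at most

$$C\exp\frac{(1+6\varepsilon)^2-\eta^2}{8\tau}.\tag{12}$$

Second, suppose $\|x\|\le a+\eta$ and $\|x'\|\ge\eta$. Put $w=x-(i/2,0,\ldots,0)$ and $z=\sqrt{w\cdot w}$. The real and imaginary parts of $w$ are linearly independent. By (7) and compactness, $|\operatorname{Im}z|\le(1-\gamma)/2$ for some $\gamma\in(0,1)$ that depends only on $a$ and $\eta$. In polar coordinates,

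$$u(x)=C_d\int_0^\infty A(t)\,e^{-\tau t^2/2}\left\{\int P(t\theta)e^{it\theta\cdot w}\sigma(d\theta)\right\}t^{d-1}dt.$$

By analytic continuation from real $w$, the inner integral equals $\Omega_d(tz)$ when $P=1$. Differentiation in $w_k$ shows that it equals $it^2w_k\Omega_{d+2}(tz)/d$ when $P=\xi_k$. Both $|\Omega_d(tz)|$ and $|\Omega_{d+2}(tz)|$ are at most $e^{t|\operatorname{Im}z|}$. Therefore

$$|u(x)|\le C\int_0^\infty(1+t)^{d+1}e^{\{(1-\gamma)/2+\varepsilon\}t-\tau t^2/2}\,dt\le C\exp\frac{(1-\gamma+6\varepsilon)^2}{8\tau}.\tag{13}$$

This second set is bounded, so the same estimate holds for the $L^2$ norm on it.

By (11), (12) and (13), the required inequality holds with

$$8\kappa=(1+6\varepsilon)^2+\max\left\{(1+6\varepsilon)^2-\eta^2,\ (1-\gamma+6\varepsilon)^2\right\}.$$

The right side is less than 2 when $\varepsilon$ is small enough. □

**Proof of Theorem 1:** Put $a=r/2$. The open set $D$ contains a segment longer than $r$. After a rigid motion, it therefore contains the closure of the set $V$ of Lemma 3, for some $\eta>0$. Fix $\varepsilon$ and $\kappa$ as in that lemma. Below, constants depend only on $D$, $r$ and $q$.

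Let $f$ be the Fourier transform of the function that equals $c(\|x\|)$ for $\|x\|\le2(a+\eta)$ and 0 elsewhere. Then $f$ is real and radial, and $|f|\le Cc(0)$. For $u\in L^2(\mathbb{R}^d)$, define

$$Q(u)=(2\pi)^{-d}\int f(\xi)|\hat u(\xi)|^2d\xi.$$

We have $Q(u)=Q_c(u)$ whenever the support of $u$ has diameter at most $2(a+\eta)$. In particular, $Q(u1_V)\ge0$ for every $u\in L^2(\mathbb{R}^d)$. It follows that

$$Q(u)\ge Q(u)-Q(u1_V)\ge-Cc(0)\,\|u\|_2\,\|u1_{V^c}\|_2.\tag{14}$$

Let $B$ be the open ball of radius $a$ about the origin, and let $g\in C_c^\infty(B)$. For a unit vector $\theta$, the function $G_\theta(z)=\hat g(z\theta)$ is the Fourier transform of an integrable function supported in $[-a,a]$. Let $N_\theta$ be the corresponding quantity $N$ of Lemma 2. Write

$$G_\theta(z)=A_0(z)+zA_1(z),$$

with $A_0$ and $A_1$ even and entire. By Lemma 2, both satisfy the hypothesis of Lemma 3 with $M=CN_\theta$. For $A_1$ we use here the maximum principle on $|z|\le1$.

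Let $\tau$ be the random variable of Lemma 1, and define $u_0,\ldots,u_d$ by

$$\hat u_0(\xi)=A_0(\|\xi\|)\chi_\tau(\xi),\qquad\hat u_k(\xi)=\xi_kA_1(\|\xi\|)\chi_\tau(\xi),\quad1\le k\le d.$$

Then $\sum_k|\hat u_k(\xi)|^2=R_\theta(\|\xi\|)\chi_\tau(\xi)^2$, where

$$R_\theta(t)=|A_0(t)|^2+t^2|A_1(t)|^2=\tfrac12\left\{|G_\theta(t)|^2+|G_\theta(-t)|^2\right\}.$$

The function $f(\xi)R_\theta(\|\xi\|)$ is radial and integrable. Hence (8) and Fubini's theorem give

$$(2\pi)^{-d}\int f(\xi)R_\theta(\|\xi\|)\,d\xi=\mathrm{E}\sum_{k=0}^dQ(u_k).$$

By (14) and Lemma 3, the right side is at least $-Cc(0)N_\theta^2\,\mathrm{E}\,e^{\kappa/\tau}$. This expectation is finite by Lemma 1, so

$$(2\pi)^{-d}\int f(\xi)R_\theta(\|\xi\|)\,d\xi\ge-Cc(0)N_\theta^2.\tag{15}$$

Now integrate (15) with respect to $\sigma(d\theta)$. Since $\int R_\theta\,\sigma(d\theta)=S_g$ and $f$ is radial, the left side becomes $Q(g)=Q_c(g)$. By (2), $\int N_\theta^2\,\sigma(d\theta)=2Q_{c_q}(g)$. Thus there is a constant $K$ such that

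$$Q_c(g)+Kc(0)Q_{c_q}(g)\ge0\quad\text{for all }g\in C_c^\infty(B).$$

In other words, $c+Kc(0)c_q$ is valid in $B$. Rudin's theorem gives (4) on $[0,r)$, and continuity gives it at $r$. □

**Proof of Corollary 1:** We regard all functions of $h$ as functions of $x\in\mathbb{R}^d$ through $h=\|x\|$. Let $0<r_0<r_1<\cdots$ increase to $\ell$. Theorem 1 with $q(t)=e^{-\sqrt t}$ provides measures $F_n\ge0$ such that $c_{F_n}-c$ is smooth on $\|x\|<r_n$.

Put $\varphi_1=0$ and $\varphi_n(t)=\exp(-s_nt^2)$ for $n\ge2$, where $s_2>s_3>\cdots>0$. Let $H_n=(1-\varphi_n)(F_n-F_{n-1})$. Multiplying a measure by $\varphi_n$ convolves the function (1) with a Gaussian density. The function $c_{F_n}-c_{F_{n-1}}$ is bounded, and it is smooth on $\|x\|<r_{n-1}$. We can therefore choose the $s_n$ successively so small that:

- $\int(1-\varphi_n)\,dF_n\le2^{-n}$;
- all derivatives of $c_{H_n}$ of order at most $n$ are bounded by $2^{-n}$ on $\|x\|\le r_{n-2}$.

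Then $F=\sum_{n\ge1}(\varphi_{n+1}-\varphi_n)F_n$ is a finite nonnegative measure. For each $m\ge2$, summation by parts gives

$$F=F_m+\Big\{\sum_{n<m}(\varphi_{n+1}-\varphi_n)F_n-\varphi_mF_m\Big\}+\sum_{n>m}H_n,$$

with convergence in total variation. The measure in braces has Gaussian tails, so it contributes a smooth function to $c_F$. The series $\sum_{n>m}c_{H_n}$ converges with all its derivatives on $\|x\|<r_{m-1}$. Hence $c_F-c$ is smooth on this ball, and $m$ is arbitrary. □

**Proof of Theorem 2:** The conditions are sufficient by Rudin's theorem and continuity. In (b), note that validity passes from $D$ to the interior of its closure.

For necessity, suppose that the condition fails. Let $B$ be the ball of radius $a$ about the origin, where $a=r/2$ in (a) and $a=L/2$ in (b). Then $\hat1_B(\xi)=|B|\,\Omega_{d+2}(a\|\xi\|)$. Let $t_1<t_2<\cdots$ be the positive zeros of $\Omega_{d+2}(at)$. They are also the positive zeros of $\Omega_d'(at)$, and hence nodes of a Dini expansion.

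Let $D_\eta$ be the closed $\eta$-neighborhood of $D$. We claim that there are $\eta>0$, an integer $n\ge0$, and $\beta>1/|B|$ such that

$$\|g\|_2^2+n\sum_{j=1}^nS_g(t_j)\ge\beta\Big(\int g\Big)^2\quad\text{for all real }g\in L^2(D_\eta).\tag{16}$$

In case (b), we use the isodiametric inequality: a compact set of diameter $2a$ that is not a ball has volume less than $|B|$. Thus $|D_\eta|<|B|$ for small $\eta$, and (16) holds with $n=0$ and $\beta=1/|D_\eta|$.

In case (a), take $\eta<a-\rho$ and $\beta=2/|B|$. The convex set $D_\eta$ has inradius $\rho+\eta<a$. Suppose (16) fails for every $n$. Then there are $g_n\in L^2(D_\eta)$ with

$$\int g_n=1,\qquad\|g_n\|_2^2\le\beta,\qquad S_{g_n}(t_j)\le\beta/n\quad(j\le n).$$

A subsequence converges weakly to some $g\in L^2(D_\eta)$, and its Fourier transforms converge pointwise and boundedly. Hence $\int g=1$, and $\hat g$ vanishes on every sphere $\|\xi\|=t_j$.

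For $d\ge2$, the quadric $\zeta\cdot\zeta=t_j^2$ is a connected complex manifold, in which the real sphere is a totally real submanifold of maximal dimension. So the entire function $\hat g$ vanishes on this quadric. The zeros of $\Omega_{d+2}$ are real and simple. Therefore $\hat1_B$ vanishes exactly on these quadrics, and to first order. It follows that $\hat g/\hat1_B$ is entire.

We now apply Ehrenpreis's division theorem (Hörmander 1983, Section 16.3). It concerns compactly supported distributions $g$ and $u$ such that $\hat g/\hat u$ is entire. It states that $g=u*\nu$ for a compactly supported distribution $\nu$, provided that, for some $C$ and all real $\xi$,

$$\sup\left\{|\hat u(\xi')|:\xi'\in\mathbb{R}^d,\ \|\xi'-\xi\|\le C\log(2+\|\xi\|)\right\}\ge(C+\|\xi\|)^{-C}.$$

This condition holds for $u=1_B$ by the asymptotic form of $J_{d/2}$. Thus $g=1_B*\nu$ with $\nu\ne0$. By the theorem of supports (Hörmander 1983, Theorem 4.3.3), the convex hull of the support of $g$ is the sum of $\overline B$ and the convex hull of the support of $\nu$. So $D_\eta$ contains a ball of radius $a$. This contradiction proves (16).

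Finally, let $\phi$ be a smooth radial probability density supported in $\|x\|\le\eta$. Write $\hat\phi(t)$ for the value of its transform on $\|\xi\|=t$, and define

$$c(\|x\|)=(\phi*\phi)(x)+n\sum_{j=1}^n\hat\phi(t_j)^2\,\Omega_d(t_j\|x\|)-\beta.$$

For a finite real measure $\mu$ on $D$, inequality (16) with $g=\phi*\mu$ says that $Q_c(\mu)\ge0$. Hence $c$ is valid in $D$. On the other hand, $S_{1_B}(t_j)=0$ for all $j$, so

$$Q_c(1_B)=\|\phi*1_B\|_2^2-\beta|B|^2\le|B|-\beta|B|^2<0.$$

The functional $c\mapsto Q_c(1_B)$ is integration against a bounded function on $[0,2a]$, and it is nonnegative on $\Phi_d$. Thus $c$ lies at a positive $L^1$ distance from $\Phi_d$ on that interval. □

**Proof of Theorem 3:** Choose $W/2<a_1<a_0<r/2$. Translate $D$ so that a thinnest slab containing it is centered at the origin. Since $D$ is bounded, there is an open spherical cap $U$ such that $|\theta\cdot x|\le a_1$ for all $x\in D$ and $\theta\in U$.

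Put $t_j=(j-\frac12)\pi/a_0$ for $j\in\mathbb{Z}$, so that $t_{1-j}=-t_j$. The functions $e^{-it_js}$ form an orthogonal basis of $L^2(-a_0,a_0)$. For $k=0,1,2$, expand in this basis a function in $C_c^\infty(-a_0,a_0)$ that equals $s^k$ on $[-a_1,a_1]$. This gives

$$s^k=\sum_{j\in\mathbb{Z}}b_{kj}e^{-it_js},\qquad|s|\le a_1,$$

with rapidly decreasing coefficients. For $j\ge1$, let $p_j=\sum_{k=0}^2(|b_{kj}|+|b_{k,1-j}|)$.

Let $\mu$ be a finite real measure on $D$. For $\theta\in U$ and $k\le2$,

$$\Big|\int(\theta\cdot x)^k\mu(dx)\Big|^2\le\Big(\sum_{j\ge1}p_j|\hat\mu(t_j\theta)|\Big)^2\le C\sum_{j\ge1}p_j|\hat\mu(t_j\theta)|^2.$$

Integrate this over $U$. The integral on the left is a homogeneous polynomial of degree $k$ in $\theta$, and on such polynomials the $L^2(U)$ norm is equivalent to the largest absolute coefficient. Hence the square of each moment of $\mu$ of order at most 2 is bounded by $C\sum_jp_jS_\mu(t_j)$. Also,

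$$\iint\|x-y\|^2\mu(dx)\mu(dy)=2\int d\mu\int\|x\|^2d\mu-2\Big\|\int x\,d\mu\Big\|^2.\tag{17}$$

By (2) and (17), the function (6) is valid in $D$ when $\varepsilon>0$ is small enough.

Now suppose $c=c_F$ on $[0,r]$. Put $b=r/2-a_0$, and consider the real vector space of functions

$$\Psi(t)=\int\psi(s)\cos(st)\,ds,\qquad\psi\in C_c^\infty(-b,b)\text{ real}.$$

By (7) and the Paley-Wiener-Schwartz theorem, $\cos(a_0\|\xi\|)\Psi(\|\xi\|)$ is the Fourier transform of a smooth real radial function $g$ supported in $\|x\|\le r/2$. Thus $Q_c(g)=Q_{c_F}(g)$. Since $\cos(a_0t_j)=0$, the series in (6) contributes nothing to $Q_c(g)$. From (2), (17) and $\int\|x\|^2g=-\Delta\hat g(0)$, we obtain

$$2\varepsilon d\,\Psi(0)\{\Psi''(0)-a_0^2\Psi(0)\}=-\int\cos^2(a_0t)\Psi(t)^2F(dt)\le\int\Psi^2dF_-.$$

Let $m$ be the sum of $F_-$ and a unit mass at 0, and let $\|\cdot\|_m$ be the norm of $L^2(m)$. We have shown that

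$$\Psi(0)\Psi''(0)\le C\|\Psi\|_m^2.\tag{18}$$

Fix $\Psi_0$ in our space with $\Psi_0(0)=1$. If $\|\Psi\|_m\le1/2$, then $(\Psi_0\pm\Psi)(0)\ge1/2$. Applying (18) to $\Psi_0\pm\Psi$ then gives $|\Psi''(0)|\le C$. So $\Psi\mapsto\Psi''(0)$ is a bounded linear functional for $\|\cdot\|_m$, and it is represented by some $v\in L^2(m)$. Since $\Psi''(0)=-\int s^2\psi(s)\,ds$, this means that

$$\int\cos(st)\,v(t)\,m(dt)=-s^2,\qquad|s|<b.$$

Let $\lambda$ be the symmetrization of $v\,dm$ on the real line, so that $\hat\lambda(s)=-s^2$ for $|s|<b$. For $0<\delta<b/3$, put $\lambda_\delta(dt)=(e^{-i\delta t}-1)^3\lambda(dt)$. Its Fourier transform is a third difference of $\hat\lambda$, so it vanishes on $(-b,0)$. By the Cauchy-Schwarz inequality,

$$|\lambda_\delta|([t,\infty))\le C\,F_-([t,\infty))^{1/2},\qquad t>0.$$

We use a theorem of Beurling (Koosis 1988, Section VII.B): a finite complex measure $\lambda'$ on the line is zero if its Fourier transform vanishes on an interval and

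$$\int_0^\infty\frac{\log|\lambda'|([t,\infty))}{1+t^2}\,dt=-\infty.$$

If the tail of $F_-$ did not have a finite logarithmic integral, this theorem would give $\lambda_\delta=0$ for all $\delta\in(0,b/3)$. Then $\lambda$ would be concentrated at 0, and $\hat\lambda$ would be constant. This contradicts $\hat\lambda(s)=-s^2$. □

**Proof of Corollary 2:** Theorem 3 shows that (i) implies (ii). Conversely, assume (ii) and apply Theorem 1 with $q(t)=T(t)/(1+t^2)$. The negative part of the resulting signed measure is at most $Kc(0)q(t)\,dt$. Since $T$ is nonincreasing, its tail is $O(T(t))$. □

**Proof of Corollary 3:** The diameter of $D_0$ is less than $L=\ell$. Apply Theorem 1 with $q(t)=e^{-\sqrt t}$ and with $r$ between these two numbers. Let $Z$ and $Y$ be independent zero-mean Gaussian processes with covariograms $c$ and $Kc(0)c_q$. On $D_0$, the process $Z+Y$ has covariogram $c_F$.

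All spectral moments of $Y$ are finite, so $Y$ has a version with infinitely differentiable paths. The reproducing kernel space of a Matérn covariogram is a Sobolev space, and its restriction to $D_0$ contains the restrictions of these paths. By the hypothesis on $c$, this restricted space is contained in the reproducing kernel space of $c$ on $D_0$. By the Cameron-Martin theorem, the conditional law of $Z+Y$ on $D_0$ given $Y$ is almost surely equivalent to the law of $Z$. Hence so is its unconditional law. □
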